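# No selection rule makes the relaxation method for minimum cost flow polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas's relaxation method changes prices as soon as its labeling process finds a direction of dual ascent. We give a network with six nodes, unit capacities, and costs 1 and $L$ on which the method, started from zero prices and run without cost scaling, needs at least $L/2$ price changes. This holds for every choice of starting nodes and scanning orders, with line search up to the first maximizer, and even if flows on balanced arcs may be rearranged at will.

We then determine how far the stopping test must be weakened when such rearrangements are allowed. Suppose that labeling stops when the residual capacity of the balanced arcs leaving the scanned set is less than $\lambda$ times the deficit of that set, and let $m$ be the number of arcs. For $\lambda\ge 15/m$ no rule is polynomial. For $\lambda\le 1/(20m)$ there is a strongly polynomial rule.

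Finally, we show that computing the point at which strictly improving single node price reductions stop is polynomial-time equivalent to solving mean payoff games.

*Key words:* Relaxation, Dual Ascent, Network Flow, Strongly Polynomial Algorithm, Mean Payoff Game.

## 1. Introduction

Let a directed graph have $n$ nodes and $m$ arcs, with no loops or isolated nodes. Parallel arcs are allowed. Arc $e$ has an integer cost $a_e$ and an integer capacity $c_e>0$, and node $i$ has an integer demand $b_i$. The *deficit* of $i$ under a flow $f$ is

$$d_i=b_i+\sum_{e\text{ leaves }i}f_e-\sum_{e\text{ enters }i}f_e .$$

We study the problem

$$\text{minimize }\sum_e a_ef_e\quad\text{subject to}\quad d_i=0\ \ \forall i,\qquad 0\le f_e\le c_e\ \ \forall e, \tag{MCF}$$

which we assume feasible. Replacing the demands by arcs of fixed flow gives the circulation form used in [3].

The relaxation method of Bertsekas [3], developed further with Tseng [5], grows a set of nodes from a single node with nonzero deficit. The classical primal-dual method continues until it finds an augmenting path or can label nothing more. The relaxation method stops at the first set whose prices can be changed with a gain in the dual functional. That set is often a single node, and the speed reported in [3, 5] is attributed to these cheap steps.

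The known bounds for the method are pseudopolynomial [1]. However, it leaves open both the starting node and the scanning order, and in other network methods such freedom has been enough to obtain polynomial bounds. Examples are cycle canceling [12], cut canceling [11, 17, 21], the dual network simplex method [16], and the primal network simplex method [15]. We ask whether the same is true here.

Long sequences of small price changes, called *price wars*, are familiar from auction algorithms [4]. The usual examples are resolved by one multiple node step, and the relaxation method has such steps. We show that its stopping test can make the necessary step unreachable, whatever choices are made. We know of no earlier lower bound for the method that covers all selection rules.

Section 2 defines a class of algorithms with a parameter $\lambda\in(0,1]$ that measures how readily labeling stops. The relaxation method has $\lambda=1$. Section 3 proves the lower bound for $\lambda\ge15/m$. Section 4 gives a strongly polynomial member of the class for $\lambda\le1/(20m)$; it uses flow changes other than augmentations, which the lower bound also permits. The threshold for this class is therefore of order exactly $1/m$. Section 5 treats the problem of jumping to the end of a sequence of single node steps. Section 6 discusses related algorithms and the limits of the results.

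## 2. A class of relaxation algorithms

For a price vector $p$, the dual functional is

$$q(p)=\min_{0\le f\le c}\Big\{\sum_e a_ef_e-\sum_i p_id_i\Big\}.$$

It is concave, piecewise linear, and bounded above.

We describe flow changes as movements of deficit. Each arc $e=(i,j)$ gives two opposite *links*. Each link $\ell$ has capacity $c_\ell=c_e$, a *residual* $r_\ell$, and a *slack* $s_\ell$:

| Link | Flow change | Residual | Slack |
|---|---|---|---|
| from $j$ to $i$ | increase $f_e$ | $c_e-f_e$ | $a_e+p_j-p_i$ |
| from $i$ to $j$ | decrease $f_e$ | $f_e$ | $-a_e+p_i-p_j$ |

To *shift* an amount along a link is to make the indicated flow change. This moves that amount of deficit from the start of the link to its end. To *saturate* a link is to shift its whole residual.

The pair $(f,p)$ satisfies *complementary slackness* if $0\le f\le c$ and $r_\ell>0$ implies $s_\ell\ge0$. All pairs considered below have this property. Such a pair is optimal when all deficits vanish. An arc is *balanced* if its links have zero slack. A link is *open* if it has zero slack and positive residual.

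For a node set $S$, let $d(S)$ be its total deficit, and let $R(S)$ be the total residual of the open links leaving it. If the prices in $S$ are lowered together, the initial rate of change of $q$ is

$$C(S,p)=d(S)-R(S). \tag{1}$$

This quantity does not depend on the choice of $f$.

**Ascent procedure with parameter $\lambda\in(0,1]$**

*Step 0:* Choose a node $i$ with $d_i>0$ and set $S=\{i\}$.

*Step 1:* If $R(S)<\lambda\, d(S)$, go to Step 3.

*Step 2:* If an open link leads from $S$ to a node of negative deficit, terminate without a price change; an augmenting path is available. Otherwise add to $S$ the end of any open link leaving $S$, and go to Step 1.

*Step 3:* Lower the prices in $S$ by a common amount $\delta\in(0,\delta^*]$, where $\delta^*$ is the least stepsize maximizing $q$ in this direction. Change the flow to restore complementary slackness.

Since $d(S)>0$ throughout, Step 2 is reached only when some open link leaves $S$. For $\lambda=1$ the test in Step 1 is $C(S,p)>0$, and the sets generated are those of the ascent step procedure in [3]. Step 3 includes both the step to the next breakpoint and line search to the first maximizer. As $\lambda$ tends to zero, the test becomes $R(S)=0$, which is that of the classical primal-dual method.

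The *mirror procedure* is obtained by reversing all arcs and negating $b$ and $p$. It starts at a node of negative deficit and raises prices.

**Definition 1.** A *$\lambda$-relaxation algorithm* performs the following steps, in any order, until all deficits vanish.

(a) A *flow step* replaces $f$ by any flow satisfying complementary slackness with the current prices.

(b) An *ascent step* changes prices by the above procedure or its mirror.

(c) A *single node step* moves one price in one direction, with $q$ nondecreasing throughout the move, and restores complementary slackness.

Steps (b) and (c) are called *price steps*.

The relaxation method is a 1-relaxation algorithm. Its augmentations are flow steps. Its single node price adjustments, including those that leave $q$ unchanged, are of type (c). We place no restriction on the computation used to choose the steps.

## 3. A network that defeats every selection rule

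For positive integers $K$ and $L$, define a network $G(K,L)$ as follows.

- The nodes form two triples, $W=\{1,2,3\}$ and $W'=\{1',2',3'\}$. The demand is $K$ at each node of $W$ and $-K$ at each node of $W'$.
- For each ordered pair of distinct nodes in the same triple there are $K$ *short arcs* of capacity 1, with costs $K,K+1,\dots,2K-1$.
- For $i=1,2,3$ there is a *long arc* $(i',i)$ of capacity $K$ and cost $L$.

There are $m=12K+3$ arcs. The problem is feasible, and every feasible flow fills the long arcs. Put

$$\Gamma(p)=\max_{j\in W'}p_j-\min_{i\in W}p_i .$$

If $\Gamma(p)<L$, the long arcs carry no flow and have no open links. Thus termination requires $\Gamma(p)\ge L$.

**Proposition 1.** *If $\lambda\ge1/K$, every $\lambda$-relaxation algorithm started on $G(K,L)$ at prices $p^0$ needs at least*

$$\frac{L-\Gamma(p^0)}{4K-2}$$

*price steps. In particular, this holds when $\lambda\ge15/m$. On the unit capacity network $G(1,L)$, every run of the relaxation method from zero prices needs at least $L/2$ price steps.*

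For fixed $K$ the input has length $O(\log L)$, so from zero prices the bound is exponential in the input length.

One long step lowering all of $W$ would close the gap. The next lemma shows that labeling always stops before it has collected this set.

**Lemma 1.** *Let $\Gamma(p)<L$. Suppose that $u,v\in W$ satisfy $d_u>0$ and $d_v\ge0$, and that there is an open link from $u$ to $v$. Then $S=\{u,v\}$ satisfies $R(S)<d(S)/K$.*

**Proof.** For distinct $x,y\in W$, let $\varphi(x,y)$ be the total flow on the arcs $(y,x)$ minus the total flow on the arcs $(x,y)$. Then

$$d_x=K-\sum_{y\in W\setminus\{x\}}\varphi(x,y).$$

The choice of costs and complementary slackness give three facts.

(i) At most one arc between $x$ and $y$ is balanced. If there is one, then $K\le|p_x-p_y|\le2K-1$.

(ii) If $\varphi(x,y)>0$, then $p_y-p_x\ge K$. If $p_y-p_x>2K-1$, then $\varphi(x,y)=K$.

(iii) If a link from $x$ to $y$ is open, then $\varphi(x,y)<K$. If also $p_x>p_y$, then $\varphi(x,y)<0$.

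For the last assertion, note that the link must decrease a positive flow on an arc $(x,y)$, while all arcs $(y,x)$ are empty.

Suppose that $R(S)\ge d(S)/K$, and let $z$ be the third node of $W$. Since $d(S)>0$, an open link leads from some $x\in S$ to $z$. Let $y$ be the other node of $S$. By (i), both $|p_x-p_y|$ and $|p_x-p_z|$ lie in $[K,2K-1]$. Hence

$$|p_y-p_z|\le K-1\qquad\text{or}\qquad |p_y-p_z|\ge2K. \tag{2}$$

No arc between $y$ and $z$ is therefore balanced, and $R(S)\le1$. It follows that

$$2K-\varphi(x,z)-\varphi(y,z)=d(S)\le K.$$

By (iii) we have $\varphi(x,z)<K$, so $\varphi(y,z)>0$. Now (ii) and (2) give $p_z-p_y\ge2K$ and $\varphi(y,z)=K$.

Since $p_z-p_x\le2K-1$, we have $p_x>p_y$. By (ii), $\varphi(y,x)\ge0$, and so

$$d_y=-\varphi(y,x)\le0.$$

This forces $y=v$ and $x=u$. The link from $u$ to $v$ is open and $p_u>p_v$, so (iii) gives $\varphi(v,u)>0$. Then $d_v<0$, a contradiction. □

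**Proof of Proposition 1.** It suffices to show that a price step starting with $\Gamma(p)<L$ increases $\Gamma$ by at most $4K-2$.

Such a step changes prices in only one triple. Raising prices in $W$, or lowering them in $W'$, cannot increase $\Gamma$. Reversing the arcs, negating $b$ and $p$, and exchanging the triples preserves both the network and $\Gamma$. We therefore need only consider steps that lower prices in $W$.

By Lemma 1, at most two prices are lowered. Let $\pi=\min_{i\in W}p_i$ before the step.

Suppose that only $p_u$ is lowered. Once $p_u<\pi-(2K-1)$, all $2K$ short arcs entering $u$ are full and all arcs leaving $u$ are empty. The slope of $q$ is then at most $K-2K<0$. Hence the step ends with $p_u\ge\pi-(2K-1)$.

Suppose that $p_u$ and $p_v$ are lowered. These nodes are joined by a balanced arc, so $|p_u-p_v|\le2K-1$. Once both prices are below $\pi-(2K-1)$, the $2K$ arcs from the third node are full and the arcs to it are empty. The slope of $q$ is then at most zero. The step therefore ends with the larger of the two prices at least $\pi-(2K-1)$, and the smaller at least $\pi-(4K-2)$.

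This proves the bound. Finally, $m\le15K$, so $\lambda\ge15/m$ implies $\lambda\ge1/K$. □

**Example.** Take $K=\lambda=1$ and $L$ large. One run begins as follows.

| Starting node | Set lowered | Resulting prices on $W$ | Resulting deficits on $W$ |
|---|---|---|---|
| 1 | $\{1\}$ | $(-1,0,0)$ | $(1,1,1)$ |
| 1 | $\{1,2\}$ | $(-2,-1,0)$ | $(0,1,2)$ |
| 2 | $\{2,3\}$ | $(-2,-2,-1)$ | $(0,1,2)$ |
| 2 | $\{2,3\}$ | $(-2,-3,-2)$ | $(1,1,1)$ |

The last state is the first one with the nodes renamed and the prices lowered by 2. In contrast, the classical primal-dual method solves $G(1,L)$ with three shortest path computations.

The obstruction does not depend on ties between costs. Suppose that the short arcs have costs in an interval $[a,a']$ with $0<a\le a'<2a$, and that parallel arcs have distinct costs. The same proof applies, with (2) replaced by the alternatives $|p_y-p_z|<a$ and $|p_y-p_z|>a'$. In the second alternative $p_x$ lies strictly between $p_y$ and $p_z$. Each step then increases $\Gamma$ by at most $2a'$.

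## 4. A strongly polynomial implementation

Write

$$E=\sum_i\max\{d_i,0\},$$

which is half the total absolute deficit, and let $g_i\ge1$ be the number of arcs incident to $i$.

As in capacity scaling [1, 10], the algorithm below moves deficit in units of a parameter $\tau$ and does not label through links of residual less than $\tau$. These links must be saturated before prices change. Doing so could create negative deficits inside the scanned set, which the ascent procedure does not permit. We therefore admit a node $k$ only if it holds a reserve of $g_k\tau$.

**Reserve algorithm**

Start from any integer pair $(f,p)$ satisfying complementary slackness.

*Step 0 (Start of a phase):* By a maximum flow computation, shift as much as possible along open links from nodes of positive deficit to nodes of negative deficit, without reversing the sign of any deficit. If now $E=0$, stop. Otherwise fix $\tau=E/(20m)$ for the phase.

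*Step 1 (Start of a search):* Choose a node $i$ with $d_i\ge5g_i\tau$ and set $S=\{i\}$. If there is none, go to Step 0.

*Step 2 (Labeling):* If no open link of residual at least $\tau$ leaves $S$, go to Step 3. Otherwise record one such link, and let $k$ be its end.

- If $d_k\ge g_k\tau$, add $k$ to $S$ and repeat Step 2.
- If $d_k<g_k\tau$, shift $\tau$ along the path of recorded links from $i$ to $k$, and go to Step 1.

*Step 3 (Price adjustment):* Saturate every open link leaving $S$. Lower the prices in $S$ by the least positive slack of a link leaving $S$. Go to Step 2.

**Proposition 2.** *For every $\lambda\in(0,1/(20m)]$, the reserve algorithm is a $\lambda$-relaxation algorithm. For all choices in Steps 1 and 2, it finds an optimal pair within $40m^3(1+\log_2m)$ price steps. It can be implemented in strongly polynomial time, with $O(m^3\log^2(2m))$ arithmetic operations. No price increases, $E$ never increases, and every price step strictly increases $q$.*

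We first verify that the steps are admissible, then bound the length of a phase, and finally bound the number of phases.

**Lemma 2.** *During a search, the nodes of $S$ have positive deficit, and no operation increases $E$. Each price change is an ascent step for every $\lambda\in(0,1/(20m)]$. A search makes at most $m$ price changes.*

**Proof.** The set $S$ only grows during a search. A link is therefore saturated in Step 3 at most once, and by an amount less than $\tau$. Node $k$ has $g_k$ outgoing links and joins $S$ with deficit at least $g_k\tau$, so its deficit stays positive. The starting node keeps more than $4g_i\tau$ and can also supply the final shift. Every operation thus takes deficit from a node whose deficit remains nonnegative, and cannot increase $E$.

After the saturations in Step 3 we have $R(S)=0<d(S)$. By feasibility, some link leaving $S$ has positive residual. It is not open, so its slack is positive. The stepsize is therefore well defined. It is the distance to the next breakpoint of $q$, the slope up to that point is $d(S)>0$, and complementary slackness is preserved.

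We now run the ascent procedure from $i$, just after the saturations, adding nodes in the order in which they joined $S$. The recorded links are still open and have residual at least $\tau$. Each proper initial segment $S'$ of this order is left by a recorded link. Since $E$ has not increased during the phase,

$$R(S')\ge\tau\ge\frac{E}{20m}\ge\lambda\,d(S').$$

No node of negative deficit is encountered, because $S$ contains none and no open link leaves $S$. The procedure therefore stops exactly at $S$.

Finally, each price change makes some arc across the boundary of $S$ balanced. Since $S$ only grows, this happens at most once per arc in a search. □

**Lemma 3.** *A phase contains at most $20m$ searches. At its end, $E$ is at most half the value used to define $\tau$.*

**Proof.** Fix an arc $e$. After Step 0, its flow changes during the phase by path shifts of size $\tau$ and by saturations of size strictly between $0$ and $\tau$. We claim that the signed sum of its saturations always has absolute value less than $\tau$.

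After a saturation takes $f_e$ to one bound, its distance from that bound remains a multiple of $\tau$ until the next saturation. The next saturation must therefore be toward the other bound, and its size is the remainder $\rho$ of $c_e$ modulo $\tau$. If the first saturation has size $\rho_0$, the successive signed sums are, up to a common sign,

$$\rho_0,\quad \rho_0-\rho,\quad \rho_0,\quad \rho_0-\rho,\quad\dots$$

This proves the claim.

Let $\hat d_k$ be the deficit of $k$ after Step 0, updated by the path shifts alone. The claim gives $|d_k-\hat d_k|<g_k\tau$. If a search starts at $i$ and ends at $k$, then just before its path shift

$$\hat d_i>4g_i\tau\ge3g_i\tau+\tau,\qquad \hat d_k<2g_k\tau\le3g_k\tau-\tau.$$

Every search therefore decreases

$$\sum_k\max\{\hat d_k-3g_k\tau,\,0\}$$

by $\tau$. This sum is initially at most $20m\tau$, which gives the first assertion.

At the end of the phase $d_k<5g_k\tau$ for all $k$. Since $\sum_kg_k=2m$, we then have $E\le10m\tau$. □

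The next lemma is a form of the proximity argument of Tardos [19] and Orlin [14]. Fix an optimal flow $f^*$. For each link $\ell$, let $y_\ell$ be the residual under $f^*$ of the link opposite to $\ell$.

**Lemma 4.** *Suppose that $E>0$ and that no path of open links leads from a node of positive deficit to a node of negative deficit. Then $y_\ell\le E\le m\,y_\ell$ for some link $\ell$.*

**Proof.** Let $S$ be the set of nodes reachable by open links from the nodes of positive deficit. Then $d(S)=E$ and no open link leaves $S$.

Express $f^*-f$ as shifts $x_\ell\ge0$, using at most one link of each arc. Every link used has positive residual under $f$, and hence nonnegative slack. The net shift out of $S$ is $E$, so some link $\ell$ leaving $S$ has $x_\ell\ge E/m$. This link is not open, so $s_\ell>0$. Its opposite then has zero residual under $f$, and consequently $y_\ell=x_\ell$.

Decompose the shifts into cycles and simple paths, where the paths run from positive to negative deficits and have total value $E$. The cost of a unit shift around a cycle is the sum of its slacks. A cycle containing $\ell$ would have positive cost, and removing it from $f^*$ would give a cheaper feasible flow. So only paths use $\ell$, and $x_\ell\le E$. □

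**Proof of Proposition 2.** By Lemma 4, every value of $E$ used to define $\tau$ lies in one of at most $2m$ fixed intervals $[y_\ell,my_\ell]$ with $y_\ell>0$. By Lemma 3, each interval contains at most $1+\log_2m$ of these values. There are thus at most $2m(1+\log_2m)$ phases before the algorithm stops. Lemmas 2 and 3 give the bound on price steps and the monotonicity assertions. All remaining operations are flow steps.

A search takes $O(m\log(2m))$ operations if links are kept in a heap and prices are updated implicitly, as in Dijkstra's algorithm. Step 0 takes $O(nm\log n)$ operations [18], and $n\le2m$. This gives the stated operation count.

It remains to bound the sizes of the numbers. During the first $t$ phases all flows are multiples of $(20m)^{-t}$, and they are bounded by the capacities. Prices remain integers. At the end of a search, every node of $S$ is connected by balanced arcs to the final node $k$, whose price did not change in that search. The minimum price therefore falls by at most $n\max_e|a_e|$ per search. All numbers have polynomial length. □

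The flows generated may be fractional. One further maximum flow computation at the optimal prices gives an integer optimal flow.

## 5. The limit of the single node steps

One might try to keep the benefit of single node steps by computing their outcome directly. We consider the simplest version, in which prices only fall and every step is a strict improvement.

**Single node phase.** Start from an integer vector $p^0$. While some node has $C(\{i\},p)>0$, choose such a node and lower $p_i$ by a positive integer not exceeding the least maximizing stepsize.

Call $i$ *stable* if $C(\{i\},p)\le0$, and call $p$ stable if all nodes are. Put

$$\theta_i=\sum_{e\text{ enters }i}c_e-b_i .$$

Feasibility gives $\theta_i\ge0$. The deficit of $i$ is $-\theta_i$ when all links leaving it are saturated. Hence, by (1),

$$i\text{ is stable}\iff\sum\{c_\ell:\ \ell\text{ leaves }i,\ s_\ell>0\}\le\theta_i. \tag{3}$$

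The sum is nondecreasing in $p_i$ and nonincreasing in the other prices.

A standard monotonicity argument (compare [20]) shows that the outcome does not depend on the choices made. If $\tilde p\le p$ is stable, node $i$ becomes stable no later than when $p_i$ reaches $\tilde p_i$. Every step therefore preserves $p\ge\tilde p$. Stable vectors below $p^0$ exist, since an optimal vector can be translated downward. The phase thus ends at the greatest stable vector $p^\infty\le p^0$.

We use the following facts about games. Let $(V,F)$ be a directed graph in which every vertex has a successor. Each edge $(v,u)$ has an integer weight with $|w_{vu}|\le\bar w$, where $\bar w\ge1$. Each vertex is marked *min* or *max*, and $T_v(x)$ is accordingly the minimum or maximum of $x_u+w_{vu}$ over its successors. Let $x^*$ be the least solution of

$$x_v\ge T_v(x),\qquad x_v\in\{0,1,2,\dots\}\cup\{\infty\}\qquad(v\in V). \tag{4}$$

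This is the vector of least initial credits in an energy game. Its finite entries are at most $|V|\bar w$, and computing it is polynomial-time equivalent to deciding the winner of a mean payoff game with binary weights [6, 7].

**Proposition 3.** *Computing $p^\infty$ from a feasible instance of (MCF) and an integer vector $p^0$ is equivalent, under polynomial-time Turing reductions, to solving mean payoff games.*

**Proof.** *From games to networks.* Given (4), put $H=2|V|\bar w+1$, and let $k_v$ be the outdegree of $v$. Construct the following network.

- Each $v\in V$ is a node. Its demand is $k_v$ if it is a max vertex and 1 if it is a min vertex.
- Each edge $(v,u)\in F$ has a *relay node* $z$ of demand 1. There is an arc $(u,z)$ of capacity 2 and cost 0, and an arc $(z,v)$ of capacity 1 and cost $w_{vu}$.
- A node $0$ supplies the total demand. It has an arc of capacity $b_i$ and cost $H$ to every other node $i$.

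The arcs from node $0$ make the problem feasible. Start at $p^0=0$ and write $x=-p$. By (3), node $0$ is always stable, so $x_0=0$. We claim that the phase preserves

$$0\le x_i\le H\ \text{ for all } i,\qquad x_z\le x_u\ \text{ for the relay $z$ of each edge }(v,u). \tag{5}$$

Assume (5). A relay has $\theta_z=2$. Its link to $u$ has capacity 2 and slack $x_u-x_z$. Its links to $v$ and to $0$ have capacity 1, and the latter has slack $H-x_z$. Thus $z$ is unstable exactly when $x_z<x_u$.

A vertex $v$ has $\theta_v=k_v$. By (5), its links to the relays of edges entering $v$ have nonpositive slack. Its link to $0$ has capacity $b_v$ and slack $H-x_v$. Its link to the relay $z$ of $(v,u)$ has capacity 1 and slack $x_z+w_{vu}-x_v$. Thus $v$ is unstable exactly when $x_v<H$ and more than $k_v-b_v$ of these last slacks are positive. For a max vertex this means at least one of them, and for a min vertex it means all of them.

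No step goes beyond the point where its node becomes stable, so (5) is preserved. Moreover, a step at $v$ never takes $x_v$ above $T_v(x)$. By induction $x\le x^*$ on $V$. At the end of the phase every relay has $x_z=x_u$, and therefore

$$\min\{H,T_v(x)\}\le x_v\le x^*_v\qquad(v\in V). \tag{6}$$

Consider the $|V|+1$ disjoint intervals $(h,h+\bar w]$ with

$$h=|V|\bar w,\ (|V|+1)\bar w,\ \dots,\ 2|V|\bar w .$$

One of them contains no $x_v$ with $v\in V$. For this $h$, put $x'_v=x_v$ if $x_v\le h$, and $x'_v=\infty$ otherwise.

If $x_v\le h$, then $x_v\ge T_v(x)$ by (6). Any successor with $x_u+w_{vu}\le x_v$ has $x_u\le h+\bar w$, and hence $x_u\le h$. It follows that $x'$ solves (4), so $x^*\le x'$. Together with (6), this shows that $x_v^*=x_v$ when $x_v\le|V|\bar w$, and $x^*_v=\infty$ otherwise. Thus $p^\infty$ determines $x^*$.

*From networks to games.* Write $x=p^0-p$, and let $s^0_\ell$ be the slack at $p^0$. A link $\ell$ from $i$ to $j$ has positive slack exactly when $x_j+s^0_\ell>x_i$. Let $\xi_\ell$ be the truth value of this inequality. By (3), node $i$ is unstable exactly when

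$$\sum_{\ell\text{ leaves }i}c_\ell\,\xi_\ell>\theta_i. \tag{7}$$

Condition (7) has a circuit of AND and OR gates of polynomial size [2]. For completeness, here is a polynomial-time construction. Choose the least $B\ge1$ with $2^B$ larger than $\theta_i$ and all the weights, and add the constant $2^B-\theta_i-1$ to the sum. For each binary position $0,\dots,B-1$ in turn, sort its digits and incoming carries into decreasing order with AND/OR comparators. Pass on the outputs in even positions as carries. The number of carries never exceeds the number of summands, and (7) holds exactly when some carry out of the last position equals 1. Constant inputs can then be eliminated.

Since $\theta_i\ge0$, condition (7) is not identically true. If it is identically false, node $i$ imposes no constraint. Otherwise replace AND by min, OR by max, and $\xi_\ell$ by $x_j+s_\ell^0$. The resulting circuit computes a function $M_i(x)$ such that $i$ is stable exactly when $x_i\ge M_i(x)$. Hence $p^0-p^\infty$ is the least nonnegative solution of these inequalities.

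To put them in the form (4), use a vertex for every node, gate, and input. Join each constrained node to its output gate, and each gate to its arguments, by edges of weight zero. Join input $\ell$ to $j$ by an edge of weight $s^0_\ell$, and give each unconstrained node a loop of weight zero. Requiring the auxiliary variables to be nonnegative changes nothing, because $t\mapsto\max\{t,0\}$ commutes with min and max. The least solution, restricted to the original nodes, is $p^0-p^\infty$. □

Any algorithm for mean payoff games, such as the quasipolynomial one announced in [13], therefore finds the end of the phase without running it. Conversely, any general shortcut for the phase solves these games. Disser and Skutella [9] showed in a related spirit that the trajectories of the network simplex and successive shortest path methods can encode NP-hard problems. Proposition 3 concerns an outcome that is the same for all selection rules.

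## 6. Relations with other algorithms

(a) *Classical primal-dual method.* Zadeh's examples [22] make this method exponential by means of large flow values. On unit capacity networks it is strongly polynomial. Proposition 1 shows that stopping at the first ascent direction loses even this guarantee.

(b) *Scaling and cut canceling.* Strongly polynomial dual methods were known before [11, 14, 21], and those of Orlin and Vygen are faster than the reserve algorithm. Almost-linear time is possible for polynomially bounded data [8]. Proposition 2 makes no claim to a better running time for (MCF). It shows that Proposition 1 is tight in $\lambda$ up to a constant factor. It does so while keeping monotone both measures of progress used in [3], the dual value and the total absolute deficit.

(c) *Methods outside the class.* Proposition 1 does not cover cost scaling, multiple node steps beyond the first maximizer, or methods that sometimes ignore the stopping test. In particular, it does not cover arbitrary mixtures of the ascent procedure with the multiple node adjustment procedures of [3]. We have not determined whether some mixture of exactly those procedures is polynomial. Nor have we shown that a small value of $\lambda$ suffices when the only flow steps allowed are full augmentations.
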